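# ε-Enlargements of maximal monotone operators: a short convergence proof for the projection scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a maximal monotone operator that is defined on all of $\mathbb{R}^N$ and has a zero. Burachik, Sagastizábal and Svaiter proposed a projection algorithm based on the enlargement $T^\varepsilon$, and proved that it either stops at a zero of $T$ or converges to one. We prove their theorem, for the same algorithm and under the same assumptions, from one estimate obtained by adding two monotonicity inequalities. The proof needs neither Minty's theorem, nor the Brøndsted–Rockafellar property, nor the Lipschitz continuity or lower semicontinuity of $T^\varepsilon$. It also bounds the best residual among the first $n$ iterates by $O(n^{-1/4})$.

**Keywords:** maximal monotone operators, ε-enlargement, projection methods, line search, Fejér monotonicity.

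**AMS Subject Classification:** Primary: 65K05; Secondary: 47H05, 90C25.

## 1 Introduction and motivation

For a convex function $f$, allowing an error $\varepsilon\ge0$ in the subgradient inequality produces the ε-subdifferential of [BR65],

$$\partial_\varepsilon f(x)=\{u : f(z)\ge f(x)+\langle u,z-x\rangle-\varepsilon\ \text{ for all } z\}.$$

The same can be done with the inequality that defines monotonicity, as in [BIS97]. We write $G(T)$ and $D(T)$ for the graph and the domain of a multifunction $T$.

**Definition 1.1** *Let $T:\mathbb{R}^N\to\mathcal P(\mathbb{R}^N)$ be maximal monotone and let $\varepsilon\ge0$. The ε-enlargement of $T$ is*

$$T^\varepsilon(x):=\{u : \langle u-q,\,x-z\rangle\ge-\varepsilon\ \text{ for all }(z,q)\in G(T)\}.\tag{1}$$

Burachik, Sagastizábal and Svaiter [BSS99a] use this enlargement to find a point of

$$\mathcal S:=\{x: 0\in T(x)\}.$$

Their *Conceptual Algorithmic Scheme* (CAS) computes the element $s^k$ of least norm in $T^{\varepsilon_k}(x^k)$, for a suitable $\varepsilon_k$. A line search along $-s^k$ then finds a hyperplane separating $x^k$ from $\mathcal S$, and $x^{k+1}$ is the projection of $x^k$ onto it. Their main result [BSS99a, Theorem 3.7] states that, when $D(T)=\mathbb{R}^N$ and $\mathcal S\ne\emptyset$, the iterates either stop in $\mathcal S$ or converge to a point of $\mathcal S$.

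The difficulty is to show that the line search cannot return very short steps unless $\varepsilon_k$ is small. In [BSS99a] this takes several stages. Minty's theorem [Min62] gives a Brøndsted–Rockafellar property (Theorem 2.1 there), which gives a bound on $T^\varepsilon$ (Lemma 2.5). That bound and a transportation formula (Theorem 2.3) give the Lipschitz continuity of $T^\varepsilon$ (Theorem 2.6), which in turn controls the steps (Lemma 3.6). A separate compactness argument shows that each line search ends (Proposition 3.3(ii)).

We know of no other proof for (CAS) itself. The analyses of the related extragradient methods in [ILP00] and [BBF20] also go through a continuity theorem, namely the lower semicontinuity of the enlargement. The bundle methods of [BSS99b] and [Nag13] are different algorithms, which cut the line search short and make a null step when it fails.

Here the whole chain above, together with the compactness argument, is replaced by Lemma 2.1. The line search tests only one scalar product, so there is no need to compare the sets $T^\varepsilon(x)$ and $T^\varepsilon(y)$. We estimate that scalar product directly.

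Two ingredients come from [BSS99a]. One is the standard Fejér argument for projections. The other is the device of averaging with a value of $T$ taken on the far side of $x$. It occurs in the proof of their Theorem 2.6 and amounts to a two-point case of their transportation formula. What shortens the proof is the observation that, along the search line, *a single number* measures both the enlargement needed to contain the average and the change that averaging makes in the tested scalar product.

Section 2 contains the estimate. In § 2.3 we add a short proof of the Lipschitz theorem of [BSS99a] by the same computation; nothing else depends on it. The algorithm is recalled in § 3.1 and its convergence is proved in § 3.2. Some remarks follow in § 4.

## 2 Properties of $T^\varepsilon$

Unless stated otherwise, $T$ is maximal monotone and $D(T)=\mathbb{R}^N$. The closed ball with center $x$ and radius $\rho$ is denoted by $B(x,\rho)$. We say that $M$ *bounds $T$ on $K$* if $\|v\|\le M$ whenever $x\in K$ and $v\in T(x)$.

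### 2.1 Three elementary facts

These facts are well known. We include their proofs so that the convergence argument is self-contained.

**(P1)** *The set $T^\varepsilon(x)$ contains $T(x)$ and has a unique element $s$ of least norm. Moreover, $\langle u,s\rangle\ge\|s\|^2$ for all $u\in T^\varepsilon(x)$.*

The inclusion is the monotonicity of $T$. Thus $T^\varepsilon(x)$ is nonempty, and by (1) it is closed and convex. The inequality is the usual characterization of the projection of $0$ onto such a set.

**(P2)** *If $u^i\in T^{\varepsilon_i}(x^i)$ and $(\varepsilon_i,x^i,u^i)\to(0,x,0)$, then $0\in T(x)$.*

Passing to the limit in (1) gives $\langle 0-q,x-z\rangle\ge0$ for all $(z,q)\in G(T)$, and $T$ is maximal.

**(P3)** *$T$ is bounded on bounded sets.*

Given $a>0$, put $b:=(a+1)\sqrt N$ and fix some $q_z\in T(z)$ at each of the $2N$ points $z=\pm be_i$, where the $e_i$ are the coordinate vectors. Let $\|x\|\le a$ and $v\in T(x)$. One of these points satisfies $\langle v,z\rangle\ge(a+1)\|v\|$, and then

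$$\|v\|\le\langle v,z-x\rangle\le\langle q_z,z-x\rangle\le(a+b)\|q_z\|.$$

### 2.2 An estimate along the direction of least norm

**Lemma 2.1** *Let $\varepsilon\ge0$, let $s$ be the element of least norm in $T^\varepsilon(x)$, and suppose that $s\neq0$. Put $d:=s/\|s\|$. Then, for all $r>0$, $v\in T(x-rd)$ and $w\in T(x+d)$,*

$$\min\{\varepsilon,\ \|s\|-\langle v,d\rangle\}\le r\,\|w-v\|.\tag{2}$$

**Proof.** Define

$$u:=\frac{v+rw}{1+r},\qquad \delta:=\langle u-v,d\rangle=\frac r{1+r}\langle w-v,d\rangle\le r\|w-v\|.$$

For every $(z,q)\in G(T)$, monotonicity gives

$$\langle v-q,\,x-rd-z\rangle\ge0\qquad\text{and}\qquad\langle w-q,\,x+d-z\rangle\ge0.$$

Add $r$ times the second inequality to the first and divide by $1+r$. The terms in $\langle q,d\rangle$ cancel, leaving

$$\langle u-q,\,x-z\rangle\ge-\delta.$$

If $\delta>\varepsilon$, then (2) holds. Otherwise $u\in T^\varepsilon(x)$, so $\langle u,d\rangle\ge\|s\|$ by (P1). Hence $\delta\ge\|s\|-\langle v,d\rangle$, and (2) holds again. □

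### 2.3 Lipschitz continuity

The next statement is [BSS99a, Theorem 2.6]. It is not used in § 3. The proof keeps the geometric construction of the original, but lets the distance to the auxiliary point depend on the data, so that one average is enough.

In this subsection $D(T)$ need not be the whole space. We therefore use, instead of (P3), the fact that a maximal monotone operator is locally bounded at every interior point of its domain [Roc69, Theorem 1].

**Theorem 2.2** *Let $T$ be maximal monotone on $\mathbb{R}^N$, let $K\subset\operatorname{int}D(T)$ be compact, and let $0<\underline\varepsilon\le\bar\varepsilon<\infty$. There are constants $L_1,L_2\ge0$ such that, for all $(\varepsilon_1,x^1),(\varepsilon_2,x^2)\in[\underline\varepsilon,\bar\varepsilon]\times K$ and $v^1\in T^{\varepsilon_1}(x^1)$, some $v^2\in T^{\varepsilon_2}(x^2)$ satisfies*

$$\|v^1-v^2\|\le L_1\|x^1-x^2\|+L_2|\varepsilon_1-\varepsilon_2|.$$

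**Proof.** Choose $\rho>0$ with $\tilde K:=K+B(0,\rho)\subset\operatorname{int}D(T)$, and let $M$ bound $T$ on the compact set $\tilde K$. We have the standard bound $\|v^1\|\le M+\bar\varepsilon/\rho$: if $v^1\ne0$, take $z=x^1+\rho v^1/\|v^1\|$ in (1). Put

$$C:=2M+\frac{\bar\varepsilon}{\rho},\qquad r:=\frac{C\|x^1-x^2\|+|\varepsilon_1-\varepsilon_2|}{\underline\varepsilon}.$$

If $r=0$, take $v^2=v^1$. Otherwise $d:=(x^2-x^1)/r$ satisfies $\|d\|\le\underline\varepsilon/C\le\rho$. Pick $w\in T(x^2+d)$, so that $\|w-v^1\|\le C$, and set $v^2:=(v^1+rw)/(1+r)$. For $(z,q)\in G(T)$ we have

$$\langle v^1-q,\,x^2-rd-z\rangle\ge-\varepsilon_1\qquad\text{and}\qquad\langle w-q,\,x^2+d-z\rangle\ge0.$$

Adding these as in Lemma 2.1 gives

$$(1+r)\langle v^2-q,\,x^2-z\rangle\ge-\varepsilon_1-C\|x^1-x^2\|\ge-(1+r)\varepsilon_2,$$

where the last step uses $r\varepsilon_2\ge r\underline\varepsilon$. Thus $v^2\in T^{\varepsilon_2}(x^2)$. Since $\|v^2-v^1\|\le rC$, we can take $L_1=C^2/\underline\varepsilon$ and $L_2=C/\underline\varepsilon$. □

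## 3 The conceptual algorithmic scheme

Throughout this section $T$ is maximal monotone, $D(T)=\mathbb{R}^N$ and $\mathcal S\ne\emptyset$. These are the assumptions of [BSS99a, § 3].

### 3.1 The algorithm

The scheme below is that of [BSS99a, § 3.1], with each inner loop written as the search for a first index.

**(CAS)** Fix $\tau,R,\varepsilon>0$, $\sigma\in(0,1)$ and $x^0\in\mathbb{R}^N$. For $k=0,1,\dots$, do the following.

*Step 0* **(stopping test).** Stop if $x^k\in\mathcal S$.

*Step 1* **(search direction).** For $j=0,1,\dots$, let $s^{k,j}$ be the element of least norm in $T^{\varepsilon2^{-j}}(x^k)$. Let $j_k$ be the first $j$ with

$$\|s^{k,j}\|>\tau2^{-j},$$

and put $s^k:=s^{k,j_k}$.

*Step 2* **(line search).** For $l=0,1,\dots$, put $y^{k,l}:=x^k-R2^{-l}s^k$ and choose any $v^{k,l}\in T(y^{k,l})$. Let $l_k$ be the first $l$ with

$$\langle v^{k,l},s^k\rangle>\sigma\|s^k\|^2,$$

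and put $y^k:=y^{k,l_k}$ and $v^k:=v^{k,l_k}$.

*Step 3* **(projection).** Put

$$x^{k+1}:=x^k-\frac{\langle v^k,x^k-y^k\rangle}{\|v^k\|^2}\,v^k.$$

We abbreviate $\mu_k:=2^{-j_k}$, and call an index *rejected* if it fails the test of its loop.

### 3.2 Convergence analysis

A single application of Lemma 2.1 shows both that an iteration can be completed and that it makes definite progress.

**Proposition 3.1** *For every bounded set $K$ there is $\gamma>0$, depending only on $K$, $T$ and the parameters of (CAS), with the following property. If $x^k\in K\setminus\mathcal S$, then both loops of iteration $k$ end, $x^{k+1}$ is well defined, and*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\gamma\mu_k^4\qquad\text{for all }x^*\in\mathcal S.\tag{3}$$

**Proof.** By (P3), choose $m>0$ bounding $T$ on $K$, and then $M>0$ bounding $T$ on $K+B(0,1+Rm)$.

If Step 1 rejected every $j$, then $s^{k,j}\to0$, and (P2) would give $x^k\in\mathcal S$. So $j_k$ exists. Since $T(x^k)\subset T^{\varepsilon\mu_k}(x^k)$, we have

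$$\tau\mu_k<\|s^k\|\le m.$$

In Step 2, write $y^{k,l}=x^k-r_ld$, with $d:=s^k/\|s^k\|$ and $r_l:=R2^{-l}\|s^k\|\le Rm$. If $l$ is rejected, then $\langle v^{k,l},d\rangle\le\sigma\|s^k\|$. Lemma 2.1, with $\varepsilon\mu_k$ in place of $\varepsilon$ and any $w\in T(x^k+d)$, then gives

$$2Mr_l\ge\min\{\varepsilon\mu_k,\ (1-\sigma)\|s^k\|\}\ge\mu_k\min\{\varepsilon,\ (1-\sigma)\tau\}.$$

As $r_l\to0$, the line search ends. The accepted length is either $r_0>R\tau\mu_k$ or half of a rejected one. Therefore

$$r_{l_k}\ge c\mu_k,\qquad\text{where } c:=\min\Big\{R\tau,\ \frac{\varepsilon}{4M},\ \frac{(1-\sigma)\tau}{4M}\Big\}.$$

The acceptance test now yields

$$a:=\langle v^k,x^k-y^k\rangle=r_{l_k}\langle v^k,d\rangle>c\sigma\tau\mu_k^2.$$

In particular $v^k\ne0$, so Step 3 is well defined. For $x^*\in\mathcal S$, monotonicity gives $\langle v^k,y^k-x^*\rangle\ge0$, that is, $\langle v^k,x^k-x^*\rangle\ge a$. Hence

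$$\|x^{k+1}-x^*\|^2=\|x^k-x^*\|^2-\frac{2a\langle v^k,x^k-x^*\rangle-a^2}{\|v^k\|^2}\le\|x^k-x^*\|^2-\frac{a^2}{M^2}.$$

This proves (3) with $\gamma:=(c\sigma\tau/M)^2$. □

The main result, [BSS99a, Theorem 3.7], follows by summation.

**Theorem 3.2** *Let $T$ be maximal monotone, with $D(T)=\mathbb{R}^N$ and $\mathcal S\ne\emptyset$. For all $\tau,R,\varepsilon>0$ and $\sigma\in(0,1)$, every starting point, and all choices of the $v^{k,l}$, (CAS) is well defined. It either stops at a point of $\mathcal S$ or generates an infinite sequence converging to a point of $\mathcal S$.*

**Proof.** Fix $x^*\in\mathcal S$ and apply Proposition 3.1 to $K:=B(x^*,\|x^0-x^*\|)$. By induction, all iterations are well defined and all iterates lie in $K$. Summing (3), we find that whenever $x^n$ is generated,

$$\gamma\sum_{k<n}\mu_k^4\le\|x^0-x^*\|^2.\tag{4}$$

The algorithm can stop only in Step 0, at a point of $\mathcal S$. If it does not stop, (4) gives $\mu_k\to0$. For all large $k$ we then have $j_k\ge1$, and the index $j_k-1$ was rejected:

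$$s^{k,j_k-1}\in T^{2\varepsilon\mu_k}(x^k),\qquad\|s^{k,j_k-1}\|\le2\tau\mu_k.\tag{5}$$

The bounded sequence $\{x^k\}$ has a cluster point $\bar x$, and $\bar x\in\mathcal S$ by (5) and (P2). By (3), the sequence $\|x^k-\bar x\|$ is nonincreasing. It has a subsequence tending to $0$, so $x^k\to\bar x$. □

## 4 Concluding remarks

The proof of Theorem 3.2 consists of the facts in § 2.1, Lemma 2.1, Proposition 3.1 and one summation. It gives two further conclusions with little extra work.

*A rate for the residual.* Keep the assumptions of Theorem 3.2, and take $x^*$ and $\gamma$ as in its proof. Suppose that $x^n$ is generated and that $n$ is large enough for

$$\theta_n:=\left(\frac{\|x^0-x^*\|^2}{\gamma n}\right)^{1/4}<1.$$

By (4), some $k<n$ has $\mu_k\le\theta_n$, and hence $j_k\ge1$. By (5), there is then a vector $u$ with

$$u\in T^{2\varepsilon\theta_n}(x^k)\qquad\text{and}\qquad\|u\|\le2\tau\theta_n.$$

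So, at one of the first $n$ iterates, both the enlargement parameter and the norm of the residual are $O(n^{-1/4})$. This counts outer iterations only, and we do not claim that the exponent is sharp.

*Hilbert spaces.* Let $T$ be maximal monotone and everywhere defined on a real Hilbert space, with $\mathcal S\ne\emptyset$, and *assume* that $T$ is bounded on bounded sets. Then (CAS) either stops in $\mathcal S$ or converges weakly to a point of $\mathcal S$.

Indeed, (P3) is now a hypothesis, and the proofs of (P1), Lemma 2.1 and (3)–(5) are unchanged. Fact (P2) remains true when $x^i\to x$ weakly and $u^i\to0$ in norm. Thus an infinite sequence of iterates is bounded and has all its weak cluster points in $\mathcal S$. We conclude with Opial's argument [Opi67]. If $\bar x$ and $\hat x$ are two such points, then $\|x^k-\bar x\|^2-\|x^k-\hat x\|^2$ converges by (3), and hence so does $\langle x^k,\bar x-\hat x\rangle$. Its limit equals both $\langle\bar x,\bar x-\hat x\rangle$ and $\langle\hat x,\bar x-\hat x\rangle$, so $\bar x=\hat x$.

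## References

[BBF20] E.E.A. Batista, G.C. Bento, and O.P. Ferreira. An extragradient-type algorithm for variational inequality on Hadamard manifolds. *ESAIM: Control, Optimisation and Calculus of Variations*, 26, article 63, 2020.

[BR65] A. Brøndsted and R.T. Rockafellar. On the subdifferentiability of convex functions. *Proceedings of the American Mathematical Society*, 16:605–611, 1965.

[BIS97] R.S. Burachik, A.N. Iusem, and B.F. Svaiter. Enlargement of monotone operators with applications to variational inequalities. *Set-Valued Analysis*, 5:159–180, 1997.

[BSS99a] R.S. Burachik, C.A. Sagastizábal, and B.F. Svaiter. ε-Enlargements of maximal monotone operators: theory and applications. In M. Fukushima and L. Qi, editors, *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pages 25–43. Kluwer, 1999. Statement numbers refer to the version dated October 14, 2004.

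[BSS99b] R.S. Burachik, C.A. Sagastizábal, and B.F. Svaiter. Bundle methods for maximal monotone operators. In M. Théra and R. Tichatschke, editors, *Ill-posed Variational Problems and Regularization Techniques*, Lecture Notes in Economics and Mathematical Systems 477, pages 49–64. Springer, 1999.

[ILP00] A.N. Iusem and L.R. Lucambio Pérez. An extragradient-type algorithm for non-smooth variational inequalities. *Optimization*, 48:309–332, 2000.

[Min62] G.J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[Nag13] L. Nagesseur. A bundle method using two polyhedral approximations of the ε-enlargement of a maximal monotone operator. arXiv:1305.5810, 2013.

[Opi67] Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society*, 73:591–597, 1967.

[Roc69] R.T. Rockafellar. Local boundedness of nonlinear, monotone operators. *Michigan Mathematical Journal*, 16:397–407, 1969.
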